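\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\begin{document}

\title[Doubly exponential fragmentation in the Hegselmann-Krause dynamics]
{The Hegselmann-Krause dynamics can fragment at a doubly exponential rate and freeze in about $\log_2\log N$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Call an equilibrium of the discrete-time Hegselmann-Krause dynamics narrow if adjacent clusters are less than two apart and strictly satisfy the stability condition of Blondel, Hendrickx and Tsitsiklis. We prove that every narrow equilibrium is the limit of a regular opinion function. If a regular function converges to a narrow equilibrium with at least three clusters, and the density of opinions tends uniformly to zero near the points at unit distance from the clusters, then the order of convergence is exactly two, and $N$ agents placed at the quantiles of the initial distribution freeze after $\log_2\log N+O(1)$ steps. For a steep staircase on a generic equilibrium of this kind, $N$ independent random agents need $(1+o(1))\log_2\log N$ steps.
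\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Large systems of interacting agents tend to be studied in two forms: as a finite population, which can be simulated, and as a continuum, to which calculus can be applied. Over a bounded stretch of time the two usually agree. They can disagree sharply, however, about how a group falls apart. In a finite population there is a moment at which the last link between two factions is lost, whereas a continuum may keep a thinner and thinner thread of intermediaries forever. This paper is about the relation between these two events in the bounded confidence model of Hegselmann and Krause \cite{HK}, the \emph{HK-model}.

In its finite form the model has $N$ agents with real opinions $x(1)\le\dots\le x(N)$. Two agents \emph{see} one another if their opinions differ by at most one, and all agents simultaneously move to the mean of the opinions they see:
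\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\Nb_t(i)|}\sum_{j\in\Nb_t(i)}x_t(j),\qquad \Nb_t(i)=\{j:|x_t(j)-x_t(i)|\le1\}.
\end{equation}
After a finite number of steps, the \emph{freezing time}, the agents form clusters which are more than one apart, and nothing more happens. Two kinds of results about this time are relevant here.

\medskip
\noindent (A) It is always $O(N^3)$ \cite{BBCN,MT}, and Ye and Goel \cite{YG} have recently shown that this is best possible. For the opinions $1,2,\dots,N$ it is $5N/6+O(1)$ \cite{HW}. In these examples the range of opinions grows with $N$.

\medskip
\noindent (B) For opinions drawn from a fixed distribution it can stay bounded as $N\to\infty$. Wedin \cite{W} proved this for the uniform distribution on an interval of length at most $5.2$, or of length $6$. In these cases the outcome is a consensus.

\medskip
We know of no corresponding estimate for a fixed distribution with connected support which fragments. The natural tool is the \emph{continuous agent} model of Blondel, Hendrickx and Tsitsiklis \cite{BHT1,BHT2}. Here a \emph{state} is a non-decreasing function $x:[0,1]\to\mathbb R$, and $x_{t+1}=Ux_t$, where
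\begin{equation}\label{eq:contupdate}
Ux(\alpha)=\frac{1}{\mu(\Nb(\alpha))}\int_{\Nb(\alpha)}x(\beta)\,d\beta,\qquad \Nb(\alpha)=\{\beta:|x(\beta)-x(\alpha)|\le1\}
\end{equation}
and $\mu$ is Lebesgue measure. An agent whose neighbourhood is null does not move. Step functions with $N$ steps of equal length give back \eqref{eq:update}. A state is \emph{$\Lambda$-regular} if all its difference quotients lie in $[1/\Lambda,\Lambda]$, and \emph{regular} if this holds for some $\Lambda$. If $x$ is regular and $x(1)-x(0)>2$, then $Ux$ is regular; see \cite{BHT2} or \cite[Proposition 2.27]{W}. We say that $x$ has \emph{density at most $r$} on a set of opinions if $\mu(x^{-1}(H))\le r|H|$ for every interval $H$ in that set.

Consider an equilibrium $z$ with $k\ge2$ clusters $c_1<\dots<c_k$, so that $z=c_j$ between $\tau_{j-1}$ and $\tau_j$, where $0=\tau_0<\dots<\tau_k=1$. The weights, the gaps and the centres of mass of adjacent pairs are
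\[
w_j=\tau_j-\tau_{j-1},\qquad d_i=c_{i+1}-c_i,\qquad m_i=\frac{w_ic_i+w_{i+1}c_{i+1}}{w_i+w_{i+1}}.
\]
We call $z$ \emph{narrow} if
\begin{equation}\label{eq:narrow}
1+\frac{\min\{w_i,w_{i+1}\}}{\max\{w_i,w_{i+1}\}}<d_i<2\qquad(1\le i<k).
\end{equation}
With $\le$ in place of $<$, the left inequality is the \emph{stability} condition, which is shown in \cite{BHT2} to hold for any limit of a regular trajectory whose range stays above two. We say that $x_t$ \emph{converges} to $z$ if $x_t(\alpha)\to z(\alpha)$ for all $\alpha\notin\{\tau_1,\dots,\tau_{k-1}\}$. For narrow $z$, the mass near the points $c_j\pm1$ then tends to zero. If the density also tends to zero, uniformly on some neighbourhood of these points, we call the convergence \emph{clean}.

That a regular state can avoid consensus at all was first proven by Wedin and Hegarty \cite{WH}. Their ``double S'' tends to three clusters spaced about $3/2$ apart, of which the middle one is very light. In our terms, its limit is narrow and their slope estimates make the convergence clean. They show that the mass between the clusters decays at least geometrically, which is all they need. Their example raises a question which does not seem to have been asked. What is the true rate at which the thread between the clusters thins, and how long does it take to snap when there are only $N$ agents? The first part is answered as follows.

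\begin{theorem}\label{thm:rate}
Let $x_0$ be regular and suppose that $x_t$ converges to a narrow equilibrium $z$ with $k\ge3$ clusters.
\begin{enumerate}
\item[(i)] There is an $a>0$ such that $\|x_t-z\|_1\ge\exp(-a2^t)$ for all $t$.
\item[(ii)] If the convergence is clean, there is an $a'>0$ such that $\|x_t-z\|_1\le\exp(-a'2^t)$ for all large $t$.
\end{enumerate}
\end{theorem}

These hypotheses can be met near every narrow equilibrium, with no need for symmetry or very light clusters. Say that $x$ is \emph{$\delta$-close} to $z$ if its values lie in $[c_1-\delta,c_k+\delta]$ and $|x-c_j|\le\delta$ on $[\tau_{j-1}+\delta,\tau_j-\delta]$ for each $j$. A \emph{$\delta$-staircase} on $z$ is a regular $\delta$-close state which has slope at most one on these $k$ intervals, and density at most $\delta$ on the opinions further than $\delta$ from every $c_j$.

\begin{theorem}\label{thm:limits}
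Let $z$ be a narrow equilibrium with $k\ge2$ clusters. If $\delta$ is small enough, every $\delta$-staircase on $z$ converges cleanly to a narrow equilibrium with $k$ clusters. Moreover, some piecewise linear regular state converges cleanly to $z$ itself.
\end{theorem}

Thus, for gaps below two, the necessary condition of \cite{BHT2} is sufficient as soon as it is strict. The case $k=2$ also answers the closing question of \cite{WH}, since it gives regular states of range less than two which never reach consensus.

For the second part of our question, call $z$ \emph{non-resonant} if no two points of
\[
\Sigma=\{c_1,\dots,c_k,m_1,\dots,m_{k-1}\}
\]
are at distance exactly one or two. This holds for an open dense set of narrow equilibria.

\begin{theorem}\label{thm:freeze}
\begin{enumerate}
\item[(i)] Let $x_0$ be regular and converge cleanly to a narrow equilibrium with $k\ge3$ clusters. For large $N$, agents with opinions $x_0(i/N)$, $1\le i\le N$, freeze into $k$ clusters at time $\log_2\log N+O(1)$.
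\item[(ii)] Let $z$ be narrow and non-resonant, with $k\ge3$, and let $x_0$ be a $\delta$-staircase on $z$ with $\delta$ small enough. Give $N$ agents the opinions $x_0(\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]$. There is a $C$ such that, with probability tending to one, they freeze into $k$ clusters at a time $T_N$ satisfying
\[
\log_2\log N-C\le T_N\le\log_2\log N+C\sqrt{\log\log N}.
\]
\end{enumerate}
\end{theorem}

The feedback behind these results was found in \cite{WH}: a flat cluster makes the thread steep, and a steep thread makes the cluster flat. Indeed, the recursions in Lemmas 2.3 and 2.4 there already imply a doubly exponential upper bound for that example, though this is not noted. In the other direction, the general regularity bounds in \cite[Remark 2.28]{W} would give Theorem \ref{thm:rate}(i) with $3^t$ in place of $2^t$. Superlinear convergence is also known for a Gaussian kernel \cite{CP}, where it describes the collapse of a single cluster. Our main new tool is a form of the feedback which involves no derivatives, Lemma \ref{lem:square}. It applies to step functions, so it keeps working after the approximation results of \cite{BHT2,W} have lost control of the finite system. A separate argument, Lemma \ref{lem:end}, disposes of the last few agents in the thread.

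Theorems \ref{thm:rate} and \ref{thm:limits} are proven in Section \ref{sect:cont} and Theorem \ref{thm:freeze} in Section \ref{sect:finite}. Section \ref{sect:discuss} discusses what remains open.

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:limits}}\label{sect:cont}

A cluster is kept from collapsing to a point only by the agents at about unit distance from it, since only they are seen by some of its members and not by others. Conversely, an agent can stay between two clusters only by seeing a proper part of one of them. We will measure both effects by a single function, and show that an update does at least as well as composing this function with itself.

Fix a narrow $z$. The left inequality in \eqref{eq:narrow} says exactly that $m_i\notin[c_{i+1}-1,c_i+1]$. Choose $\sigma>0$ such that every $d_i<2-10\sigma$ and every point $c_j\pm1$ is further than $10\sigma$ from $\Sigma$. An opinion is \emph{remote} if its distance from $\Sigma$ is at least $\sigma$. Put
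\[
G_i=[c_{i+1}-1-\sigma,\,c_i+1+\sigma],\qquad K_j=[\tau_{j-1}+\kappa,\,\tau_j-\kappa],\qquad K=\bigcup_jK_j,
\]
where $\kappa>0$ is small in terms of $z$ and $\sigma$. The opinions in $G_i$ are remote. They lie in $(m_i,c_{i+1})$ if $w_i>w_{i+1}$, and in $(c_i,m_i)$ otherwise. For a state $x$, the $i$th \emph{bridge} is $B_i=x^{-1}(G_i)$. The $j$th \emph{party} $P_j$ consists of the agents whose opinions lie in the same component of $\mathbb R\setminus\bigcup G_i$ as $c_j$. Along a trajectory we write $P_j(t)$, $B_i(t)$, $B(t)=\bigcup_iB_i(t)$ and $b_t=\mu(B(t))$.

The letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive numbers depending only on $z$, $\sigma$ and $\kappa$. After these we choose a sufficiently small $\eps_0<\kappa$; in particular, every term $O(\eps_0)$ below is less than $\sigma/2$. \emph{Close} means $\eps_0$-close to $z$. In this section the same constants work for all equilibria near $z$.

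Write $A_x(u,v)$ for the mean of $x$ over $[u,v]$. It is non-decreasing in $u$ and $v$, and
\begin{equation}\label{eq:push}
A_x(u',v)-A_x(u,v)=\frac1{v-u'}\int_u^{u'}\bigl(A_x(u,v)-x(\beta)\bigr)\,d\beta\qquad(u\le u'<v).
\end{equation}
Also, the means of $x$ over two sets $E,E'$ of positive measure differ by at most
\begin{equation}\label{eq:means}
(x(1)-x(0))\,\mu(E\triangle E')/\mu(E).
\end{equation}

\begin{lemma}\label{lem:step}
Let $x$ be $\eps$-close to $z$, where $\eps\le\eps_0$, and let $\gamma$ be an agent.
\begin{enumerate}
\item[(a)] We have $\mu(\Nb(\gamma))\ge c$. If $\gamma\in P_j$, then $Ux(\gamma)=c_j+O(\eps)$.
\item[(b)] Suppose that $Ux(\gamma)$ is remote. If it lies in $(m_i,c_{i+1})$, then $|x(\gamma)-c_i-1|\le\eps$, the left endpoint of $\Nb(\gamma)$ lies in $K_i$, and the right endpoint is within $\eps$ of $\tau_{i+1}$. If it lies in $(c_i,m_i)$, the mirror image holds, with the right endpoint in $K_{i+1}$.
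\end{enumerate}
\end{lemma}

\begin{proof}
The agents with opinions within $\eps$ of $c_j$ form an interval whose endpoints are within $\eps$ of $\tau_{j-1}$ and $\tau_j$, and $\|x-z\|_1=O(\eps)$. As all gaps lie strictly between one and two, $\gamma$ sees the whole of at least one of these intervals, and sees agents from at most two adjacent ones. A member of $P_j$ sees only the $j$th. This gives (a).

If $x(\gamma)$ is not within $\eps$ of any $c_j\pm1$, then $\gamma$ sees each interval wholly or not at all, so $Ux(\gamma)$ is within $O(\eps)$ of $\Sigma$ and is not remote. Otherwise, up to reflection, $|x(\gamma)-c_i-1|\le\eps$ for some $i<k$. Then the right endpoint of $\Nb(\gamma)$ is within $\eps$ of $\tau_{i+1}$, the left one is $\tau_i-q$ with $-\eps\le q\le w_i+\eps$, and
\[
Ux(\gamma)=c_i+\frac{d_iw_{i+1}}{w_{i+1}+q}+O(\eps).
\]
The main term decreases from $c_{i+1}$ to $m_i$ as $q$ goes from $0$ to $w_i$. So if $Ux(\gamma)$ is remote, it lies in $(m_i,c_{i+1})$, and $\kappa\le q\le w_i-\kappa$ since $\kappa$ is small.
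\end{proof}

In the situation of (b), the endpoint of $\Nb(\gamma)$ which lies in $K$ will be called the \emph{foot} of $\gamma$. An agent who arrives in $G_i$ has its foot in the heavier of the two adjacent clusters.

For a closed interval $I=[\alpha,\beta]\subseteq K$, possibly a point, let $x[I]=[x(\alpha-),x(\beta+)]$. The two \emph{shadows} of $I$ are the sets $S_x^\pm(I)=x^{-1}(x[I]\pm1)$. For $\ell\ge0$, let
\[
\omega_x(\ell)=\sup\{\mu(S_x^\pm(I)):I\subseteq K,\ |I|\le\ell\},
\]
the supremum being over both signs as well.

\begin{lemma}\label{lem:shadow}
Let $x$ be close.
\begin{enumerate}
\item[(a)] For every closed interval $I\subseteq K$ we have $|(Ux)[I]|\le C\max_\pm\mu(S_x^\pm(I))$.
\item[(b)] Let $H$ be an interval of remote opinions with $(Ux)^{-1}(H)\ne\emptyset$. The feet of the agents in $(Ux)^{-1}(H)$ span a closed interval $I'\subseteq K$ with $|I'|\le C|H|$, and $(Ux)^{-1}(H)$ is contained in one of the shadows $S_x^\pm(I')$.
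\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\alpha<\beta$, every agent in $\Nb(\alpha)\triangle\Nb(\beta)$ has its opinion in one of the intervals $[x(\alpha),x(\beta)]\pm1$. Apply \eqref{eq:means} and Lemma \ref{lem:step}(a), and let $[\alpha,\beta]$ shrink to $I$ from outside.

(b) By symmetry we may assume that $H\subseteq(m_i,c_{i+1})$. Let $\gamma<\gamma'$ lie in $(Ux)^{-1}(H)$, and let their neighbourhoods have endpoints $u,v$ and $u',v'$. Then $v\le v'$, and $u\le u'$ both lie in $K_i$. On $K_i$ we have $x\le c_i+\eps_0$, whereas $A_x(u,v)\ge c_i+\sigma$. Hence \eqref{eq:push} gives
\begin{equation}\label{eq:feet}
Ux(\gamma')-Ux(\gamma)\ge A_x(u',v)-A_x(u,v)\ge\tfrac12\sigma(u'-u),
\end{equation}
so $|I'|\le2|H|/\sigma$. Finally $x(u-)\le x(\gamma)-1\le x(u+)$, so $\gamma\in S_x^+(I')$.
\end{proof}

\begin{lemma}\label{lem:square}
There is a constant $C_0\ge1$ such that, if $x$ and $Ux$ are close, then
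\[
\omega_{Ux}(\ell)\le\omega_x\bigl(C_0\,\omega_x(\ell)\bigr)\qquad\text{for all }\ell\ge0.
\]
\end{lemma}

\begin{proof}
Let $I\subseteq K_j$ have length at most $\ell$, and put $H=(Ux)[I]\pm1$. This interval lies within $\eps_0$ of $c_j\pm1$, so it is remote, and $|H|\le C\omega_x(\ell)$ by Lemma \ref{lem:shadow}(a). Since $S^\pm_{Ux}(I)=(Ux)^{-1}(H)$, Lemma \ref{lem:shadow}(b) completes the proof.
\end{proof}

In order to iterate, we must know that the clusters do not drift far.

\begin{lemma}\label{lem:party}
If $x_t$ is close, then $P_j(t)\subseteq P_j(t+1)$ and $B_i(t+1)\subseteq B_i(t)$. Moreover, if $\bar x_j(t)$ denotes the mean of $x_{t+1}$ over $P_j(t)$, then
\[
x_{t+2}=\bar x_j(t)+O(b_t)\ \text{ on }P_j(t),\qquad \bar x_j(t+1)=\bar x_j(t)+O(b_t).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step}(a), $x_{t+1}=c_j+O(\eps_0)$ on $P_j(t)$, which gives the inclusions. It also shows that at time $t+1$ a member of $P_j(t)$ sees all of $P_j(t)$, and otherwise only agents of $B(t)$. Both estimates now follow from \eqref{eq:means}, since $\mu(P_j(t))\ge c$ and $P_j(t+1)\setminus P_j(t)\subseteq B(t)$.
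\end{proof}

\begin{lemma}\label{lem:trap}
Let $\lambda=1/(2C_0)$. There is a $\delta_0>0$ with the following property. Suppose that $x_0$ is $\delta$-close to $z$, where $0<\delta\le\delta_0$, and that $\omega_{x_0}(\ell)\le\lambda\ell+\eta$ for some $\eta\ge0$ and all $\ell$. Then, as long as $t\eta\le\delta$, the state $x_t$ is close and
\begin{equation}\label{eq:trap}
\omega_{x_t}(\ell)\le2^{-2^t}\ell+2\eta,\qquad b_{t+1}\le k\bigl(2^{-2^t}+2\eta\bigr).
\end{equation}
If $\eta=0$, then the density of $x_{t+1}$ on the remote opinions and its slope on $K$ are at most $C2^{-2^t}$. In this case $x_t$ converges cleanly to a narrow equilibrium $z'$, whose parameters $c_j',\tau_j'$ are within $C\sqrt\delta$ of those of $z$, and $\|x_{t+3}-z'\|_1\le C2^{-2^t}$.
\end{lemma}

\begin{proof}
Suppose that $x_0,\dots,x_t$ are close and $t\eta\le\delta$. The non-decreasing functions $\varphi_s=C_0\omega_{x_s}$ satisfy $\varphi_{s+1}\le\varphi_s\circ\varphi_s$ for $s<t$, by Lemma \ref{lem:square}. So $\varphi_t$ is bounded by the $2^t$-fold iterate of $\ell\mapsto\ell/2+C_0\eta$, which gives the first inequality in \eqref{eq:trap}. The second follows from Lemma \ref{lem:shadow}(b) with $H=G_i$. Since also $b_s\le b_0\le2k\delta$,
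\[
\sum_{s\le t}b_s\le C\Bigl(\delta+t\eta+\sum_{s\ge0}\min\{\delta,2^{-2^s}\}\Bigr)\le C\sqrt\delta.
\]
By Lemma \ref{lem:step}(a) we have $x_1=c_j+O(\delta)$ on $P_j(0)$, so Lemma \ref{lem:party} gives $x_{t+1}=c_j+O(\sqrt\delta)$ on $P_j(0)$. This set contains $[\tau_{j-1}+\delta,\tau_j-\delta]$, and the range of opinions never expands. Hence $x_{t+1}$ is close if $\delta_0$ is small, and the induction continues.

Now let $\eta=0$. The bounds on density and slope follow from \eqref{eq:trap} and Lemma \ref{lem:shadow}. Each party is an increasing sequence of intervals, and $\sum b_t<\infty$. By Lemma \ref{lem:party}, $x_t$ therefore converges to a step function $z'$ with values $c'_j=\lim\bar x_j(t)$, and $\|x_{t+3}-z'\|_1\le C\sum_{s>t}b_s\le C2^{-2^t}$. The parameters of $z'$ are within $C\sqrt\delta$ of those of $z$. So $z'$ is narrow and the points $c_j'\pm1$ are interior to the remote set, which makes the convergence clean.
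\end{proof}

The last lemma shows that nothing can happen faster than this. It rests on the derivative formula of \cite[Lemma 2.5]{WH}.

\begin{lemma}\label{lem:regular}
If $k\ge3$ and $x$ is close and $\Lambda$-regular, then $Ux$ is $C\Lambda^2$-regular.
\end{lemma}

\begin{proof}
Let $\rho=(x^{-1})'$ on the range of $x$, and $\rho=0$ elsewhere. Then $Ux=F\circ x$, where $F(y)=\int_{y-1}^{y+1}s\rho(s)\,ds\big/\int_{y-1}^{y+1}\rho(s)\,ds$. On the range of $x$ the function $F$ is Lipschitz, and almost everywhere
\[
F'(y)=\frac{\rho(y-1)\,(1+F(y)-y)+\rho(y+1)\,(1+y-F(y))}{\int_{y-1}^{y+1}\rho(s)\,ds}.
\]
The denominator lies in $[c,1]$, and the coefficients of $\rho(y\pm1)$ are non-negative with sum two. Thus $F'\le C\Lambda$, and $F'\ge2/\Lambda$ if both of $y\pm1$ are in the range. At least one of them is, as the range is longer than two. If, say, $y-1<x(0)$, then all agents with opinions at most $c_1+\eps_0\le y+2\eps_0$ are visible from $y$. They have measure at least $w_1/2$, so $1+y-F(y)\ge c$ and $F'\ge c/\Lambda$. The other case is symmetric.
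\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The length of the range of $x_t$ decreases to $c_k-c_1>2$, so every $x_t$ is regular. By monotonicity, for every $\delta>0$ the states $x_t$ are eventually $\delta$-close to $z$. Lemma \ref{lem:regular} now shows that $x_t$ is $\Lambda_t$-regular with
\begin{equation}\label{eq:Lambda}
\Lambda_t\le\exp(a_02^t)
\end{equation}
for some $a_0$ and all $t$. A $\Lambda_t$-Lipschitz function is at $L^1$-distance at least $c/\Lambda_t$ from $z$, since $z$ has a jump. This proves (i).

For (ii), let $r_t\to0$ bound the density of $x_t$ on a fixed neighbourhood of the points $c_j\pm1$, and let $e_t$ be the largest Lipschitz constant of $x_t$ on the intervals $K_j$. For large $t$ we have $\omega_{x_t}(\ell)\le r_te_t\ell$, and so $e_{t+1}\le Cr_te_t$ by Lemma \ref{lem:shadow}(a). Hence $e_t\to0$. For all large $T$ we then have $r_Te_T\le\lambda$, and Lemma \ref{lem:trap} applies to $x_T$ with $\eta=0$. Its limit $z'$ can only be $z$.
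\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
A $\delta$-staircase has $\omega_{x_0}(\ell)\le\delta\ell$, so the first statement follows from Lemma \ref{lem:trap}.

For the second, identify equilibria with their parameters in $\mathbb R^{2k-1}$, and let $Z$ be a small closed ball centred at $z$. To $\tilde z\in Z$ we associate the continuous state which rises linearly from $\tilde c_j-\delta$ to $\tilde c_j+\delta$ on $[\tilde\tau_{j-1}+\delta/2,\tilde\tau_j-\delta/2]$ and is linear in between. Here the first and last of these intervals are extended to $0$ and $1$. For small $\delta$ this is a $\delta$-staircase on $\tilde z$. Let $\Psi(\tilde z)$ be its limit.

We claim that $\Psi$ is continuous. Suppose that close states $x^{(n)}$ converge almost everywhere to a close state $x$, whose distribution of opinions has no two atoms at unit distance. For almost every $\alpha$ the set $x^{-1}(x(\alpha)\pm1)$ is then null. So the neighbourhoods of $\alpha$ converge in measure, and $Ux^{(n)}(\alpha)\to Ux(\alpha)$. The condition on atoms holds along our trajectories. If $k\ge3$ this is because all the states are regular. If $k=2$, no atom is remote, by Lemma \ref{lem:trap}, and no two opinions within $\sigma$ of $\{c_1,m_1,c_2\}$ are at unit distance. Hence each $x_t$ depends continuously on $\tilde z$ in $L^1$. The convergence in Lemma \ref{lem:trap} is uniform in $\tilde z$, and the claim follows.

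Since $|\Psi(\tilde z)-\tilde z|\le C\sqrt\delta$, the map $\tilde z\mapsto z+\tilde z-\Psi(\tilde z)$ takes $Z$ into itself when $\delta$ is small. By Brouwer's theorem it has a fixed point, and there $\Psi(\tilde z)=z$.
\end{proof}

\section{Proof of Theorem \ref{thm:freeze}}\label{sect:finite}

We write $X_t$ for a trajectory of $N$ agents, regarded as a sequence of step functions, and $\#$ for a number of agents. Lemma \ref{lem:trap} will leave only a few agents on the bridges after about $\log_2\log N$ steps, but it cannot remove the last of them. What does remove them is their own influence. To survive, they must cut the heavier cluster at almost exactly the right place. But they pull the clusters together, so the right place keeps moving, and a supply of possible cuts is expensive to maintain.

\begin{lemma}\label{lem:end}
There is a constant $C_1$ with the following property. If $\#B(0)\le n$, where $n\ge1$, and $X_t$ is close for $t\le C_1\sqrt n$, then the agents have frozen into $k$ clusters by time $C_1\sqrt n$.
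\end{lemma}

\begin{proof}
By Lemma \ref{lem:party}, the system is frozen into $k$ clusters two steps after the bridges have emptied. Bridges only lose agents, so the set of non-empty bridges changes fewer than $k$ times. By summing over $n,n/2,n/4,\dots$, it is therefore enough to prove the following. If, for $0\le t\le L$, the states are close, the set of non-empty bridges is constant and $n/2<\#B(t)\le n$, then $L=O(\sqrt n)$. We may assume that $L$ exceeds a large constant.

Put $h=n/N$, so that $h=O(\eps_0)$. Let $P_j=P_j(0)$ and $W_j=\mu(P_j)$, let $a_j(t)$ be the mean of $X_t$ over $P_j$, and let $D_i(t)=a_{i+1}(t)-a_i(t)$. At times $t\ge1$, a member of $P_j$ sees all of $P_j$ and otherwise only agents of $B(0)$. Together with Lemma \ref{lem:party} this gives, for $2\le t\le L$,
\begin{equation}\label{eq:tight}
a_j(t+1)=a_j(t)+O(h),\qquad X_t=a_j(t)+O(h)\ \text{ on }P_j(t-2).
\end{equation}
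The $i$th \emph{pivot} is
\[
p_i(t)=\begin{cases}\sup P_i-W_{i+1}(D_i(t)-1),&\text{if }w_i>w_{i+1},\\ \inf P_{i+1}+W_i(D_i(t)-1),&\text{otherwise.}\end{cases}
\]
A \emph{crack} of $X_t$ is a point of $K$ at which $X_t$ jumps. Agents who agree never separate, so a crack of $X_t$ is a crack of all earlier states. In the three steps which follow, $2\le t\le L-2$.

\medskip
\noindent\emph{Step 1. If $\gamma\in B_i(t+2)$, then its foot at time $t$ is a crack of $X_t$ within $C_2h$ of $p_i(t)$, where $C_2$ is a constant.}

Assume that $w_i>w_{i+1}$. Since $\gamma\in B_i(t+2)\subseteq B_i(t+1)$, it has a foot in $K_i$ at both times $t+1$ and $t$. From the first of these and \eqref{eq:tight}, $X_{t+1}(\gamma)=a_i(t)+1+O(h)$. Write the second as $\sup P_i-q$. It is a crack, since $\gamma$ sees the agent on one side of it and not the agent on the other. At time $t$ the agent $\gamma$ sees a part of $P_i$ of measure $q$, all of $P_{i+1}$, and otherwise only agents of $B(0)$. So
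\[
X_{t+1}(\gamma)=a_i(t)+\frac{D_i(t)W_{i+1}}{W_{i+1}+q}+O(h).
\]
Comparing the two expressions gives $q=W_{i+1}(D_i(t)-1)+O(h)$.

\medskip
\noindent\emph{Step 2. At most $2\,\#(B(t)\setminus B(t+2))$ cracks of $X_{t+1}$ are further than $C_2h$ from every pivot $p_i(t)$.}

The two agents adjacent to such a crack have different neighbourhoods at time $t$. So some $\gamma$ sees exactly one of them, and the crack is an endpoint of $\Nb_t(\gamma)$. Then $X_t(\gamma)$ is within $\eps_0$ of some $c_j\pm1$, whence $\gamma\in B(t)$. If $\gamma$ were in $B(t+2)$, the crack would be its foot, contrary to Step 1. Each $\gamma$ accounts for at most two cracks.

\medskip
\noindent\emph{Step 3. Between the times $t_0=\lceil L/2\rceil$ and $L-2$, the pivot of some non-empty bridge moves by at least $cLh$.}

For $\alpha\in P_j$ we have $\mu(\Nb_t(\alpha))=W_j(1+O(h))$, and the integral of $X_t-a_j(t)$ over $P_j$ vanishes. Integrating the update rule over $P_j$ thus gives
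\[
W_j^2\bigl(a_j(t+1)-a_j(t)\bigr)=\frac1N\sum_{\gamma\in B(0)}(1+O(h))\,\mu(P_j\cap\Nb_t(\gamma))\,\bigl(X_t(\gamma)-a_j(t)\bigr).
\]
If $\gamma\notin B(t-2)$, the summand is $O(h)$ by \eqref{eq:tight}. If $\gamma\in B(t-2)\setminus B(t+2)$, it is $O(1)$, and for each $\gamma$ this happens at no more than four times $t$. Finally let $\gamma\in B_i(t+2)$, and put $q_i=(d_i-1)\min\{w_i,w_{i+1}\}$. Up to errors $O(\eps_0)$, this agent sees mass $q_i$ of the heavier cluster at distance one, by Step 1, and all of the lighter cluster at distance $d_i-1$. So the summand is $q_i+O(\eps_0)$ for $j=i$, it is $-q_i+O(\eps_0)$ for $j=i+1$, and it is zero for other $j$.

Let $\Delta$ denote the change between times $t_0$ and $L-2$, and put
\[
f_i=\frac{q_i}N\sum_{t_0\le t<L-2}\#B_i(t+2),\qquad f_0=f_k=0.
\]
The Euclidean norm of $f$ lies between $cLh$ and $CLh$, and we have shown that
\[
W_j^2\Delta a_j=f_j-f_{j-1}+O(\eps_0Lh+h).
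\]
Since $\eps_0$ is small and $L$ is large, summation by parts gives
\[
\sum_if_i\,\Delta D_i=-\sum_j(f_j-f_{j-1})\Delta a_j\le-c|f|^2+C|f|(\eps_0Lh+h)\le-\tfrac c2|f|^2.
\]
Hence $|\Delta D_i|$ is at least a constant times $Lh$ for some $i$ with $f_i\ne0$, as required.

\medskip
The pivot found in Step 3 moves by $O(h)$ in each step. So there are at least $cL$ times in $[t_0,L-2]$ at which its positions are pairwise more than $5C_2h$ apart. By Step 1 these yield at least $cL$ cracks, pairwise more than $3C_2h$ apart, and all of them are cracks of $X_{t+1}$ for every $t<t_0$. A pivot can be within $C_2h$ of at most one of them. Summing Step 2 over $2\le t<t_0$, we obtain
\[
(t_0-2)(cL-k)\le2\sum_t\#(B(t)\setminus B(t+2))\le4n.
\]
Therefore $L=O(\sqrt n)$.
\end{proof}

For random opinions we also need a way of comparing trajectories which loses only a constant factor in each step. This is possible if horizontal as well as vertical errors are allowed, as in the L\'evy metric. Extend states to $\mathbb R$ by their values at $0$ and $1$, and write $X\sim_\eta y$ if
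\[
y(\alpha-\eta)-\eta\le X(\alpha)\le y(\alpha+\eta)+\eta\qquad\text{for all }\alpha.
\]
When $z$ is non-resonant we choose $\sigma$ so small that, in addition, no distance between points of $\Sigma$ is within $10\sigma$ of one or two.

\begin{lemma}\label{lem:levy}
Let $z$ be non-resonant, let $X$ and $y$ be close, and let $y$ be regular with density at most $r$ on the remote opinions. If $X\sim_\eta y$ and $2\eta<\sigma$, then $UX\sim_{C(1+r)\eta}Uy$.
\end{lemma}

\begin{proof}
Let $Y(s)=\mu\{y\le s\}$. The hypothesis gives
\begin{equation}\label{eq:cdf}
\|X-y\|_1\le C\eta,\qquad Y(s-\eta)-\eta\le\mu\{X<s\}\le\mu\{X\le s\}\le Y(s+\eta)+\eta.
\end{equation}
Fix $\alpha$, and put $s=y(\alpha+\eta)$ and $\alpha'=\min\{1,\alpha+\eta+2r\eta\}$. The left and right endpoints of the neighbourhood of $\alpha$ in the state $X$ are at most $Y(s-1+2\eta)+\eta$ and $Y(s+1+2\eta)+\eta$ respectively. For each sign, one of $s$ and $s\pm1$ is further than $2\sigma$ from $\Sigma$. In the first case $y(\alpha')\ge s+2\eta$. In the second, $Y(s\pm1+2\eta)\le Y(s\pm1)+2r\eta$. Either way, the endpoint is at most $Y(y(\alpha')\pm1)+(1+2r)\eta$, and $Y(y(\alpha')\pm1)$ is the corresponding endpoint for $\alpha'$ in the state $y$. By \eqref{eq:cdf}, \eqref{eq:means} and the monotonicity of $A_y$, we get $UX(\alpha)\le Uy(\alpha')+C(1+r)\eta$. The lower bound is symmetric.
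\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Constants may now also depend on $x_0$. Let $t_*=\lceil\log_2\log_2N\rceil$, so that $2^{-2^{t_*}}\le1/N$.

\medskip
\noindent\emph{The lower bounds.} We use the continuity argument of \cite{BHT2}; compare \cite[Proposition 2.25]{W}. In both parts \eqref{eq:Lambda} holds. If $\|X_t-x_t\|_\infty\le\eta$, the neighbourhoods of an agent in these two states differ in measure by at most $8\Lambda_t\eta$, and the one in $x_t$ has measure at least $1/\Lambda_t$. So $\|X_{t+1}-x_{t+1}\|_\infty\le C\Lambda_t^2\eta$ by \eqref{eq:means}, and
\begin{equation}\label{eq:sup}
\|X_t-x_t\|_\infty\le\exp(C2^t)\,\|X_0-x_0\|_\infty.
\end{equation}
The last factor is $O(1/N)$ in (i). In (ii) it is $O(N^{-1/3})$ with probability tending to one. Thus $\|X_t-x_t\|_\infty\le1/4$ for $t\le\log_2\log N-C$. As $x_t$ is continuous with range longer than two, $X_t$ is then non-constant and has no jump exceeding $1/2$. So it is not frozen.

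\medskip
\noindent\emph{The upper bound in (i).} Fix a large $T$ as in the proof of Theorem \ref{thm:rate}(ii), such that $x_T$ is also $\delta_0/2$-close. By \eqref{eq:sup} we have $\|X_T-x_T\|_\infty=O(1/N)$. So for large $N$ the state $X_T$ is $\delta_0$-close, and
\[
\omega_{X_T}(\ell)\le r_T(e_T\ell+O(1/N))\le\lambda\ell+O(1/N).
\]
By Lemma \ref{lem:trap}, the states remain close for $cN$ steps and $\#B(T+t_*+1)=O(1)$. Now apply Lemma \ref{lem:end}.

\medskip
\noindent\emph{The upper bound in (ii).} A random sample has local irregularities involving about $\log N$ agents, which is too many for our purpose. We will show that only a few places in the sample matter, and that these can be located before its fine structure is revealed.

Sort the $\xi_i$ increasingly and let $R=\lceil(\log N)^2\rceil$. Call the indices $R,2R,\dots,(\lfloor N/R\rfloor-1)R$ \emph{marked}. Let $\psi$ be the piecewise linear function through $(0,0)$, $(1,1)$ and the points $(i/N,\xi_i)$ with $i$ marked. By Chernoff's inequality, with probability tending to one,
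\[
\tfrac12\le\psi'\le2,\qquad\|\psi-\mathrm{id}\|_\infty\le N^{-1/3}.
\]
We condition on such a $\psi$. Up to their order, the unmarked points are then independent, each uniform on the block between marked points to which it belongs.

Let $y_0=x_0\circ\psi$ and $y_t=U^ty_0$. Then $\|X_0-y_0\|_\infty=O(R/N)$, both states are $2\delta$-close, $\omega_{y_0}(\ell)\le4\delta\ell$ and $\omega_{X_0}(\ell)\le4\delta\ell+O(R/N)$. By Lemma \ref{lem:trap}, the states $X_t$ are close for $t\le cN/R$. The states $y_t$ are all close, hence regular, and have uniformly bounded density on the remote opinions. The same lemma, used with $\kappa/2$ in place of $\kappa$, bounds their slopes on a fixed neighbourhood of $K$ by $C$, and by $C/N$ when $t=t_*+1$. By Lemma \ref{lem:levy},
\[
X_t\sim_\eta y_t\quad\text{for }t\le t_*+1,\qquad\text{where }\eta=(\log N)^{O(1)}/N.
\]
In particular, $X_t[I]$ lies within $O(\eta)$ of $y_t(I)$ for every closed interval $I\subseteq K$.

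We next locate feet. Let $t\le t_*$, and suppose that $X_{t+1}(\gamma)\in G_i$, where without loss of generality $w_i>w_{i+1}$. If $u\in K_i$ is the foot of $\gamma$ at time $t$, then $X_t(\gamma)=y_t(u)+1+O(\eta)$. Let $Y_t(s)=\mu\{y_t\le s\}$. By non-resonance, the opinions near $c_i+2$ are remote. So \eqref{eq:cdf} shows that the other endpoint of $\Nb_t(\gamma)$ is $Y_t(y_t(u)+2)+O(\eta)$, and that
\[
X_{t+1}(\gamma)=\Theta(u)+O(\eta),\qquad\text{where }\Theta(u)=A_{y_t}\bigl(u,Y_t(y_t(u)+2)\bigr).
\]
The function $\Theta$ is determined by $\psi$. As in \eqref{eq:feet}, it has slope at least $\sigma/2$ on the part of $K_i$ where it exceeds $c_i+\sigma$. Consequently, for each closed interval $J\subseteq K$ and each sign, the time-$t$ feet of all agents in $S^\pm_{X_{t+1}}(J)$ lie in a closed interval $J_t^\pm\subseteq K$, possibly empty, which is determined by $J$, $t$ and $\psi$ and satisfies
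\[
|J_t^\pm|\le C\bigl(|y_{t+1}(J)|+\eta\bigr).
\]

Define families of intervals backwards in time. Let $\mathcal I_{t_*}$ consist of the intervals $(K_j)^\pm_{t_*}$, which have length $O(\eta)$, and for $t<t_*$ let
\[
\mathcal I_t=\{J,\,J_t^+,\,J_t^-:J\in\mathcal I_{t+1}\}.
\]
Then $\mathcal I_0$ is determined by $\psi$ and consists of $(\log N)^{O(1)}$ intervals, each of length at most $(\log N)^{O(1)}/N$. Define $\omega_t^*$ like $\omega_{X_t}$, but using only intervals contained in a member of $\mathcal I_t$. If the interval $I$ in the proof of Lemma \ref{lem:square} lies in $J\in\mathcal I_{t+1}$, the interval $I'$ supplied by Lemma \ref{lem:shadow}(b) lies in $J_t^\pm$. That proof therefore gives the first inequality in
\begin{equation}\label{eq:local}
\omega^*_{t+1}(\ell)\le\omega_t^*\bigl(C_0\,\omega^*_t(\ell)\bigr)\quad(t<t_*),\qquad b_{t_*+2}\le k\,\omega^*_{t_*}(1).
\end{equation}
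For the second, use Lemma \ref{lem:shadow}(b) twice. The bridge $B_i(t_*+2)$ lies in a shadow of some $K_j$ at time $t_*+1$, and hence in a shadow of $(K_j)^\pm_{t_*}$ at time $t_*$.

It remains to estimate $\omega_0^*$. Let $I\subseteq J\in\mathcal I_0$. Then $X_0[I]=x_0(V)$ for an interval $V$ which contains at most $N|I|+3$ sample points and lies within $O(R/N)$ of $\psi(J)$. The shadows of $I$ correspond to the sample points in the intervals $V^\pm=x_0^{-1}(x_0(V)\pm1)$, and $|V^\pm|\le\delta|V|$. Since $x_0$ is regular, all these $V$ and $V^\pm$ lie in a set $E$, determined by $\psi$, which is a union of $(\log N)^{O(1)}$ intervals of length at most $(\log N)^{O(1)}/N$.

Cut $[0,1]$ into equal cells of length $g/N$, where $g\sim C_3\log\log N$. Only $(\log N)^{O(1)}$ cells meet $E$, with an exponent independent of $C_3$. A cell contains at most one marked point. Given $\psi$, its number of unmarked points is a sum of independent indicators with mean between $g/3$ and $3g$. If $C_3$ is large, Chernoff's inequality shows that, with probability tending to one, every cell meeting $E$ contains between $g/6$ and $6g$ points. In that event $|V|\le6|I|+O(g/N)$, and $V^\pm$ contains at most $6N|V^\pm|+12g$ points. Hence
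\[
\omega_0^*(\ell)\le36\delta\ell+O(g/N)\le\lambda\ell+O(g/N).
\]
Iterating \eqref{eq:local} as in Lemma \ref{lem:trap}, we find that $\#B(t_*+2)=O(\log\log N)$. By Lemma \ref{lem:end}, the agents freeze into $k$ clusters within a further $O(\sqrt{\log\log N})$ steps.
\end{proof}

\section{Discussion}\label{sect:discuss}

We do not know whether convergence of a regular state to a narrow equilibrium is automatically clean. There is some reason for doubt. Lemma \ref{lem:square} suggests thinking of time $t$ in the HK-model as time $2^t$ for a monotone map of an interval, with clean convergence corresponding to an attracting fixed point. If a neutral fixed point could be arranged, one would expect convergence that is only exponential in $t$.

In Theorem \ref{thm:freeze}(ii), the term $\sqrt{\log\log N}$ comes from treating the last agents on the bridges as if an adversary had placed them, and non-resonance is used only to locate the relevant parts of the sample. We expect that neither is needed.

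\begin{conjecture}
Let $z$ be narrow with $k\ge3$, and let $x_0$ be a $\delta$-staircase on $z$ with $\delta$ small enough. For independently sampled opinions, the random variables $T_N-\log_2\log N$ form a tight sequence.
\end{conjecture}

Our most important restriction is that all gaps are less than two. In particular, we say nothing about the spacing of about $2.2$ seen in simulations of the uniform distribution \cite{BHT2}. As far as the possible limits are concerned, little is lost, for the narrow equilibria are $L^1$-dense among the stable ones with at least two clusters. To see this, stretch a stable equilibrium slightly, so that the stability inequalities become strict and no gap equals two. Cut each gap longer than two into equal parts of length between one and two, put clusters of weights $s,s^2,\dots$ at the cuts, where $s$ is small, and normalise the total weight. By Theorem \ref{thm:limits}, every stable equilibrium can therefore be approximated by limits of regular states.

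For the rate, on the other hand, wide gaps present a new problem. Agents in the middle of such a gap see no cluster at all, and follow dynamics of their own however small their mass may be. Do they typically form a very light cluster, so that the true limit is narrow after all, or can a wide gap be drained completely? In the latter case, what is the order of convergence?

\end{document}
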